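# Learning and Partial Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen and Zeugmann proved that the pattern languages are learnable from informant in polynomial time, but not consistently so unless $\mathcal P=\mathcal{NP}$. We determine how much consistency a polynomial-time strategy can retain. Agreement with one half of the data is easily achieved, and no larger constant fraction can be guaranteed unless $\mathcal{NP}=\mathcal{ZPP}$. Consistency on two examples is easily achieved, and consistency on three cannot be guaranteed unless $\mathcal P=\mathcal{NP}$. Both bounds hold over every alphabet with at least two letters. For learning from text we show that all positive fractions are equally difficult, and we characterize when they are attainable.

## 1. Introduction

A learning strategy is called *consistent* if each of its hypotheses classifies all examples received so far correctly. This natural demand can be incompatible with efficiency. Wiehagen and Zeugmann (1995, Theorem 11) established this for the class $PAT$ of Angluin's (1980) pattern languages. From informant, that is, from positive and negative examples, $PAT$ can be learned consistently and it can be learned in polynomial time. If $\mathcal P\ne\mathcal{NP}$, no strategy does both.

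This theorem forces a fast strategy to misclassify *one* example, possibly after it has read very many. It leaves room for fast strategies that are consistent for all practical purposes. Two questions arise.

(1) On what fraction of its data can a fast strategy be correct?

(2) For how many examples can it remain consistent?

We show that in both respects the trivial methods are optimal. A strategy can always accept every non-empty word, or accept a single word only. In this way it is correct on half of the data, and it is consistent on any two examples. Guaranteeing a fraction $1/2+\varepsilon$ would imply $\mathcal{NP}=\mathcal{ZPP}$, where $\mathcal{ZPP}$ is zero-error probabilistic polynomial time. Guaranteeing consistency on three examples would imply $\mathcal P=\mathcal{NP}$. The latter result strengthens the theorem of Wiehagen and Zeugmann under their own assumption.

The closest earlier results concern exact consistency on samples of unbounded size. Deciding whether a consistent pattern exists is $\mathcal{NP}$-hard (Ko, Marron and Tzeng, 1990), and even $\Sigma_2^p$-complete (Ko and Tzeng, 1991). For restricted classes of patterns, cf. Miyano, Shinohara and Shinohara (2000) and Fernau, Manea, Mercaş and Schmid (2018). Schapire (1990) excluded PAC learning of $PAT$ under the stronger assumption $\mathcal P_{/poly}\neq\mathcal{NP}_{/poly}$. His argument needs hypotheses that can be evaluated in polynomial time, whereas membership for patterns is $\mathcal{NP}$-complete. Thus these results do not answer Questions (1) and (2).

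Our answer to Question (1) uses an idea of Hirahara (2022), who proved that learning *short programs* is $\mathcal{NP}$-hard under randomized reductions. The classification of an example is split into secret shares, and the shares are masked by random keys. A short hypothesis can remember only few keys.

Two obstacles arise for patterns. First, no bound on the size of hypotheses is imposed, so the length of the examples must provide one. Second, the reduction must evaluate the pattern returned by the strategy. We overcome both by showing that patterns can look up entries of logarithmic length in tables of size $m$, using words of length $O(m)$ that contain only a constant number of letters other than $a$. On such words every pattern can be evaluated in polynomial time.

For learning from text, Stephan, Yoshinaka and Zeugmann (2011) showed that consistent learners are non-uniformly $W[1]$-hard and that there is a $W[1]$-complete one. As a complement to our main theorem, we extend their lower bound to every positive fraction of the data and prove its exact converse.

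Section 2 fixes the notation. Section 3 contains the main theorem, and Section 4 treats text. Section 5 lists what remains open.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $\Sigma$ is a fixed finite alphabet containing two distinct letters $a$ and $b$. A *pattern* $p$ is a non-empty string of letters from $\Sigma$ and variables. Its language $L(p)$ consists of the words obtained by substituting non-empty words for the variables, the same word at all occurrences of a variable. Hence no word of $L(p)$ is shorter than $p$.

Following Gold (1967), an *informant* for $L$ is an infinite sequence listing all words over $\Sigma$, each classified according to its membership in $L$. A *text* for $L$ is an infinite sequence listing exactly the words of $L$. A strategy maps initial segments to patterns. It *learns $PAT$ in the limit* if, on every informant (or text) for any $L\in PAT$, its outputs converge to one pattern for $L$. It works in *polynomial time* if its time on every such initial segment is bounded by a fixed polynomial in the total length of the segment.

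A *sample* is a pair $W=(W^+,W^-)$ of disjoint finite sets of words, not both empty. The *agreement* of a language $H$ with $W$ is

$$\frac{|W^+\cap H|+|W^-\setminus H|}{|W^+|+|W^-|}.$$

A pattern is *consistent* with $W$ if its language has agreement 1. If such a pattern exists, $W$ is called *realizable*. Every listing of a realizable sample is an initial segment of an informant for a pattern language.

**Definition 1.** *Let $0\le\rho\le1$. We write $PAT\in Poly\text{-}CONS_\rho\text{-}INF$ iff there is a polynomial-time strategy $S$ such that*

(1) *$S$ learns $PAT$ in the limit from informant,*

(2) *on every initial segment of every informant for a pattern language, the hypothesis of $S$ has agreement at least $\rho$ with the sample presented.*

*$Poly\text{-}CONS_\rho\text{-}TXT$ is defined in the same way for texts.*

Thus $\rho=1$ gives ordinary consistency. Repeated examples are counted once. Our lower bounds for informant use no repetitions, so they do not depend on this convention.

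It is convenient to describe patterns by equations. A *system* is a list $\alpha_1=w_1,\dots,\alpha_t=w_t$, where each $\alpha_i$ is a pattern and each $w_i\in\{a,b\}^+$ begins and ends with $a$ and does not contain $bb$. It is *solvable* if one substitution maps every $\alpha_i$ to $w_i$. The *pattern* and the *word* of the system are

$$p=\alpha_1\,bb\,\alpha_2\,bb\cdots bb\,\alpha_t,\qquad w=w_1\,bb\,w_2\,bb\cdots bb\,w_t.$$

The word $w$ has exactly $t-1$ occurrences of $bb$. Any substitution mapping $p$ to $w$ must place the $t-1$ separators of $p$ on them, in order. Consequently, *the system is solvable iff $w\in L(p)$*.

## 3. Partial Consistency in Learning from Informant

We can now state the main result.

**Theorem 1.**

(1) *$PAT\in Poly\text{-}CONS_{1/2}\text{-}INF$, by a strategy that is also consistent whenever it has seen at most one positive word or no negative word.*

(2) *If $\mathcal P\neq\mathcal{NP}$, no polynomial-time strategy is consistent on all realizable samples consisting of two positive words and one negative word. In particular, $PAT\notin Poly\text{-}CONS_\rho\text{-}INF$ for all $\rho>2/3$.*

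(3) *If $\mathcal{NP}\ne\mathcal{ZPP}$, then $PAT\notin Poly\text{-}CONS_\rho\text{-}INF$ for all $\rho>1/2$.*

Assertion (1) is elementary. It shows that neither the numbers of examples in (2) nor the constant in (3) can be lowered. The proofs of (2) and (3) do not use convergence.

### 3.1. The Consistency That Can Be Achieved

*Proof of Assertion* (1). We use the familiar fact that a pattern is determined by its shortest words, cf. Angluin (1980) and Lange and Wiehagen (1991). Let $W$ be the current sample and $p$ the target.

Suppose that $W^+$ has a shortest word of length $\ell$ and that $W$ classifies all words of length at most $\ell$. This can be tested by counting. Then $\ell=|p|$, and the positive words of length $\ell$ are exactly those obtained by substituting single letters. A position of $p$ holds a constant iff all these words have the same letter there. Two other positions hold the same variable iff each of these words has equal letters at the two positions. The strategy outputs the pattern so determined, naming variables in order of first occurrence. This case applies from some point on, so the strategy converges.

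Until then it proceeds as follows.

- If $W^+=\emptyset$, it outputs a word longer than all words seen.
- If $|W^+|>|W^-|$, it outputs a single variable.
- Otherwise, it outputs a word of $W^+$.

In each case the larger of the two sets is classified correctly. The hypothesis is consistent if $|W^+|\le1$ or $W^-=\emptyset$. All steps take polynomial time. q.e.d.

### 3.2. Consistency on Three Examples

Two of the three examples will be $a^n$ and $a^nba^n$. They force a consistent pattern to be short and to repeat each of its variables. The third encodes a hard problem. Since we cannot test whether a pattern generates it, the solution has to be read off from the pattern itself.

*Proof of Assertion* (2). It is $\mathcal{NP}$-complete to decide whether the edge set of a graph can be partitioned into triangles (Holyer, 1981). Let a graph with $3k$ edges be given, $k\geq1$. We regard its edges as letters and form a list $Z_1,\dots,Z_r$ of words. The list contains

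- each edge once, as a word of length one,
- for each triangle, two copies of one word of length three listing its edges.

With new letters $\#_1,\dots,\#_r$, put

$$Z=\#_1Z_1\#_2Z_2\cdots\#_rZ_r\,\#_1\#_2\cdots\#_r,\qquad n=3r+4k.$$

Call a factorization of $Z$ into non-empty factors *repeating* if every factor appears at least twice in it.

*Claim* 1. In a repeating factorization, every occurrence of a letter $\#_i$ is a factor, and there are at least $n$ factors. If there are exactly $n$, the triangles whose words are cut into single letters partition the edges. Conversely, every partition into triangles yields a repeating factorization with $n$ factors.

Each subword of length two containing some $\#_i$ occurs only once in $Z$. This gives the first statement.

Two triangles share at most one edge. Hence a factor of length at least two inside a triangle word can be repeated only at the same place in the other copy. So both copies are cut in the same way. Let $t_1$ triangles have their words cut once, and $t_2$ twice. The number of factors is then $3r+2t_1+4t_2$.

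Every edge is a factor, being one of the $Z_i$. It must therefore also be a factor inside a triangle word. This gives $t_1+3t_2\ge3k$, and

$$2t_1+4t_2=\tfrac43(t_1+3t_2)+\tfrac23t_1\ge4k.$$

Equality requires $t_1=0$ and $t_2=k$, and then these $k$ triangles cover all $3k$ edges. For the converse, cut the words of the triangles in the partition into letters, and leave the other $Z_i$ uncut. This proves Claim 1.

Let $\gamma_1,\gamma_2,\dots$ be the distinct letters of $Z$. The *markers* of $\gamma_j$ are the $n$ words $ba^ib$ with $(j-1)n<i\le jn$. Obtain $w$ from $Z$ by replacing each letter by the concatenation of its markers. Markers occur in $w$ only where they were placed, and these occurrences are disjoint. Define

$$W^+=\{a^n,w\},\qquad W^-=\{a^nba^n\}.$$

This sample is computable in polynomial time.

*Claim* 2. If the edges can be partitioned into triangles, then $W$ is realizable.

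Take a repeating factorization with $n$ factors. Replace the factors by variables, using the same variable exactly for equal factors. The resulting pattern generates $a^n$ and $w$. It has no constants and every variable occurs at least twice, so it generates no word with exactly one $b$.

*Claim* 3. From any pattern $q$ consistent with $W$, a partition into triangles can be computed in polynomial time.

Since $a^n\in L(q)$, we have $|q|\le n$, and $q$ has no constant other than $a$. Suppose that a variable $x$ occurs exactly once. Substituting $a$ for all other variables gives $a^ixa^j$ with $i,j<n$, which generates $a^nba^n$. Hence every variable occurs at least twice.

Fix a substitution mapping $q$ to $w$. It divides $w$ into $|q|$ pieces by at most $n-1$ cuts. Thus for each letter $\gamma$ of $Z$ we can select a marker none of whose occurrences is cut. For a piece $y$, let $\psi(y)$ list, from left to right, the letters corresponding to the occurrences of selected markers in $y$.

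The concatenation of all the $\psi(y)$ is $Z$. Equal pieces have equal images, and constants have empty images. So the non-empty images form a repeating factorization with at most $|q|\le n$ factors. By Claim 1, $|q|=n$ and no image is empty. The $i$-th symbol of $q$ therefore corresponds to the $i$-th factor.

In particular, the last $r$ symbols of $q$ are variables corresponding to $\#_1,\dots,\#_r$. Each has exactly one further occurrence, corresponding to the first occurrence of its letter in $Z$. These positions can be found from $q$ alone. Their distances give the number of factors in each $Z_i$, and Claim 1 yields the partition.

Now assume that a polynomial-time strategy is consistent on all realizable samples of this shape. Run it on $W$, stopping it if it exceeds its time bound. Apply the procedure of Claim 3, and accept iff the outcome is a partition of the edges into triangles. By Claims 2 and 3, this decides Holyer's problem in polynomial time. q.e.d.

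### 3.3. Consistency on More Than Half of the Data

We derive Assertion (3) from the following result, which also covers more general hypotheses.

**Theorem 2.** *Let $0<\varepsilon\le 1/2$ and $k\ge1$. There is a randomized polynomial-time algorithm that maps each 3-CNF formula $\varphi$ to a sample $W$ such that*

(1) *$|W^+|=|W^-|$, and every word of $W$ lies in $\{a,b\}^+$ and contains exactly 67 letters $b$,*

(2) *if $\varphi$ is satisfiable, then $W$ is always realizable,*

(3) *if $\varphi$ is unsatisfiable, then with probability at least $3/4$ every Boolean combination of $k$ pattern languages has agreement less than $1/2+\varepsilon$ with $W$.*

*Proof.* We need two lemmata. The first shows how a pattern can store and consult tables.

**Lemma A.** *Let $Q\ge1$ and $m\ge Q^3$. There are pairwise distinct words $w(u,v,x)\in\{a,b\}^+$, for $u,v\in[m]$ and $x\in[Q]$, with the following properties.*

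(i) *Each is computable in time polynomial in $m$, has length at most $300m$, and contains exactly 67 letters $b$.*

(ii) *For all $F,G:[m]\to[Q]$ and $\Delta\subseteq[Q]^3$ there is a pattern $p$ such that, for all $u,v,x$,*

$$w(u,v,x)\in L(p)\iff(F(u),G(v),x)\in\Delta .$$

*Proof of Lemma A.* Put $M=3m$. We build a system whose left sides depend only on $m,Q,F,G,\Delta$, and whose right sides depend only on $m,u,v,x$. Three devices are used.

*Counters.* A counter is a variable $z$ with a companion variable $\bar z$ and the equation $\bar zz=a^{M+1}$. We write $|z|$ for the length of the word substituted for $z$. Then $|z|$ can be any number in $[M]$, and $|\bar z|=M+1-|z|$.

*Comparisons.* For counters $z,\zeta$ and a new variable $y$, the equation $\bar\zeta zy=a^{M+1}$ can be satisfied iff $|z|<|\zeta|$.

*Tables.* Let $T\subseteq[M]^t$ be such that distinct tuples of $T$ differ in every coordinate. Take a new variable $y_\tau$ for each $\tau\in T$. For $i\in[t]$, let $\alpha_i$ be the pattern of length $M$ that has $y_\tau$ at position $\tau_i$ for each $\tau\in T$, and $a$ elsewhere. For counters $\zeta_1,\dots,\zeta_t$, consider the equations

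$$\bar\zeta_i\,\alpha_i\,\zeta_i=a^Mba^M\qquad(i\in[t]).$$

The image of $\alpha_i$ must have length $M$, so each $y_\tau$ is replaced by one letter. The only $b$ lies at position $M+1-|\bar\zeta_i|=|\zeta_i|$ of this image. Hence exactly one $y_\tau$ is replaced by $b$, and $|\zeta_i|=\tau_i$ for all $i$. Conversely, each $\tau\in T$ gives such a solution. Thus the equations can be satisfied iff $(|\zeta_1|,\dots,|\zeta_t|)\in T$.

Since $F$ need not be injective, we represent it by two tables. For $f\in[Q+1]$ let

$$s_f=f+|\{i\in[m]:F(i)<f\}|.$$

Then $1=s_1<\dots<s_{Q+1}=Q+1+m\le M$, and exactly $|F^{-1}(f)|$ integers lie strictly between $s_f$ and $s_{f+1}$. Choose an injection $\iota:[m]\to[M]$ with $s_{F(i)}<\iota(i)<s_{F(i)+1}$. Introduce counters $z_1,\dots,z_5$ and impose

$$z_1=a^u,\qquad (|z_1|,|z_2|)\in\{(i,\iota(i)):i\in[m]\},$$

$$(|z_3|,|z_4|,|z_5|)\in\{(f,s_f,s_{f+1}):f\in[Q]\},\qquad |z_4|<|z_2|<|z_5|.$$

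These conditions are solvable and force $|z_3|=F(u)$. Including the counter equations, they take $5+1+2+3+2=13$ equations. Five of the right sides contain a $b$. Another 13 equations, in new variables, force a counter $z_3'$ to satisfy $|z_3'|=G(v)$.

Finally, introduce a counter $z_0$ and the equation

$$\bar z_0\,z_3^{\,Q}\,(z_3')^{Q^2}=a^{M+1-x}.$$

It says that $|z_0|=x+QF(u)+Q^2G(v)$, a number not exceeding $3Q^3\le M$. Require $|z_0|$ to lie in the one-column table

$$\{x'+Qf+Q^2f':(f,f',x')\in\Delta\}.$$

The map $(f,f',x')\mapsto x'+Qf+Q^2f'$ is injective on $[Q]^3$. So the whole system is solvable iff $(F(u),G(v),x)\in\Delta$.

Let $p$ and $w(u,v,x)$ be the pattern and the word of this system. There are 29 equations, and 11 right sides contain one $b$ each. The word therefore has $11+2\cdot28=67$ letters $b$ and length at most $29(6m+1)+56\le300m$. It determines $u$, $v$ and $x$. This proves Lemma A.

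A *label cover instance* consists of a bipartite graph with sides $U,V$ and edge set $E\subseteq U\times V$, together with maps $\pi_e:[R]\to[R]$ for $e\in E$. A labeling $\sigma:U\cup V\to[R]$ *satisfies* $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP theorem and parallel repetition. For the regular form, cf. Feige (1998).

**Lemma B. (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998)** *For every $\gamma>0$ there are a number $R$ and a polynomial-time map from 3-CNF formulas to label cover instances with labels $[R]$ such that vertices on the same side have the same positive degree, satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\gamma$.*

*The parameters.* Put $g=8(600k+2)$ and $\gamma=\varepsilon^3/(9g^2)$, and apply Lemma B to $\varphi$. Note that $g$ is fixed before $R$.

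Replace each vertex of $U$ by $|V|$ copies and each vertex of $V$ by $|U|$ copies. Join all copies of adjacent vertices, keeping the maps $\pi_e$. The two sides now have equal size, and all vertices have one common degree $D$. The value is unchanged: a labeling can be copied, and conversely one may choose a random copy of each vertex.

Taking polynomially many disjoint copies of the instance, we may also assume that each side has $m\ge D^{12}$ vertices and that $m$ exceeds any prescribed constant. Below, "for large $m$" refers to a constant depending only on $\varepsilon,k,R,\Sigma$. We number each side by $[m]$. Now $|E|=mD$.

Put $Q=\lfloor m^{1/3}\rfloor$ and $\lambda=\lfloor(\log_2m)/4\rfloor$. A *key* is an element of $\{0,1\}^\lambda$. We extract bits from keys by a standard small-bias code, cf. Alon, Goldreich, Håstad and Peralta (1992). Let $\mathbb F$ be a field of characteristic 2 with $\lambda^2\le|\mathbb F|<2\lambda^2$, and let $J=\mathbb F\times\mathbb F$. Regard a key $K$ as a polynomial of degree less than $\lambda$. For $j=(y,z)\in J$, let $B(K,j)$ be the inner product modulo 2 of $K(y)$ and $z$, written as bit vectors in a fixed basis. For $K\neq K'$ and uniform $j$,

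$$0\le\mathbf E_j\,(-1)^{B(K,j)+B(K',j)}=\Pr_y[K(y)=K'(y)]\le1/\lambda.\tag{$*$}$$

A *record* is a pair of a label and a key. A *challenge* is a pair $(j,c)\in J^{2R}\times\{0,1\}^{2R}$. There are at most $Rm^{1/4}$ records and at most $(8\lambda^4)^{2R}$ challenges. For large $m$ both numbers are at most $Q$. We fix efficient encodings of records and of challenges as elements of $[Q]$.

*The sample.* For every vertex $y\in U\cup V$ and every label $i$, choose a key $K_{y,i}$ uniformly and independently. These are the only random choices. For $e=(u,v)$ write

$$(K^e_1,\dots,K^e_{2R})=(K_{u,1},\dots,K_{u,R},K_{v,1},\dots,K_{v,R}).$$

For all $e=(u,v)\in E$, $j\in J^{2R}$, $s\in\{0,1\}^R$ and $\beta\in\{0,1\}$, define modulo 2

$$d_i=s_{\pi_e(i)}+\beta,\qquad d_{R+i}=s_i\qquad(i\in[R]),$$

$$c_r=d_r+B(K^e_r,j_r)\qquad(r\in[2R]).$$

Put the word $w(u,v,(j,c))$ into $W^+$ if $\beta=0$, and into $W^-$ if $\beta=1$.

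Given the keys, this word determines $e,j,s$ and $\beta$. Hence all these words are distinct and $|W^+|=|W^-|$. There are at most $m^2Q$ of them, so the construction takes polynomial time. Together with Lemma A this proves (1).

*Claim* 1. If some labeling $\sigma$ satisfies all edges, then $W$ is realizable.

Let $F(u)=(\sigma(u),K_{u,\sigma(u)})$ and $G(v)=(\sigma(v),K_{v,\sigma(v)})$. Let $\Delta$ consist of the triples $((i,K),(l,K'),(j,c))$ with

$$c_i+B(K,j_i)\equiv c_{R+l}+B(K',j_{R+l})\pmod2.$$

For a word of the sample, the two sides are $s_{\pi_e(\sigma(u))}+\beta$ and $s_{\sigma(v)}$. They agree iff $\beta=0$. The pattern given by Lemma A is therefore consistent with $W$. This proves Claim 1 and (2).

From now on let the value be at most $\gamma$.

*Claim* 2. Let $H$ be any language fixed before the keys are chosen. For large $m$, the probability that $H$ has agreement at least $1/2+\varepsilon$ with $W$ is at most $m^{-(600k+1)m}$.

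For $e=(u,v)$, let $H_e(j,c)=1$ if $w(u,v,(j,c))\in H$, and $H_e(j,c)=-1$ otherwise. Take the Fourier expansion with respect to $c$:

$$H_e(j,c)=\sum_{A\subseteq[2R]}h_{e,A}(j)\,(-1)^{\sum_{r\in A}c_r}.$$

The functions $h_{e,A}$ have absolute value at most 1 and do not depend on the keys. For a tuple $\kappa=(\kappa_r)_{r\in A}$ of keys put

$$\chi_\kappa(j)=\prod_{r\in A}(-1)^{B(\kappa_r,j_r)}.$$

Let $\langle\cdot,\cdot\rangle$ denote the average of the product over $j\in J^{2R}$. Put $\eta=\varepsilon/4^R$, and call $\kappa$ *heavy* for $(e,A)$ if $\langle h_{e,A},\chi_\kappa\rangle\ge\eta$.

*Step 1. There are few heavy tuples.* This is the usual argument for the Johnson bound. By $(*)$ and the independence of the $j_r$, distinct tuples satisfy $\langle\chi_\kappa,\chi_{\kappa'}\rangle\le1/\lambda$. Suppose that $\ell$ tuples are heavy for $(e,A)$. Summing over them and using the Cauchy–Schwarz inequality, we get

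$$(\ell\eta)^2\le\Big\langle h_{e,A},\sum_\kappa\chi_\kappa\Big\rangle^2\le\Big\langle\sum_\kappa\chi_\kappa,\sum_\kappa\chi_\kappa\Big\rangle\le\ell+\ell^2/\lambda .$$

For large $m$ we have $\lambda\ge2/\eta^2$, and hence $\ell\le2/\eta^2$.

For a vertex $y$ and a label $i$, set $r=i$ if $y\in U$, and $r=R+i$ if $y\in V$. Let $\Lambda_{y,i}$ be the set of entries $\kappa_r$ of all tuples that are heavy for some $(e,A)$ with $e$ incident to $y$ and $r\in A$. This set does not depend on the chosen keys, and it has at most $2D4^R/\eta^2$ elements.

Call $(y,i)$ *exposed* if $K_{y,i}\in\Lambda_{y,i}$. These $2Rm$ events are independent. Since $D\le m^{1/12}$ and $2^\lambda\ge m^{1/4}/2$, each has probability at most $m^{-1/8}$ for large $m$. A union bound over all sets of $gm$ pairs gives, for $m\ge4^R$,

$$\Pr[\text{at least }gm\text{ pairs are exposed}]\le2^{2Rm}m^{-gm/8}\le m^{-(600k+1)m}.$$

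It remains to show that agreement at least $1/2+\varepsilon$ forces $gm$ exposed pairs.

*Step 2. High agreement exposes matching labels on many edges.* Fix keys for which the agreement is at least $1/2+\varepsilon$. Let

$$C_e=\mathbf E_{j,s,\beta}\big[(-1)^\beta H_e(j,c)\big],$$

with $c$ defined as in the sample. The agreement equals $\frac12+\frac12\mathbf E_eC_e$. Thus $\mathbf E_eC_e\ge2\varepsilon$. Since $C_e\le1$, at least $\varepsilon|E|$ edges satisfy $C_e\ge\varepsilon$.

Consider such an edge $e=(u,v)$, and write $K^e|A$ for $(K^e_r)_{r\in A}$. The expansion gives

$$C_e=\sum_At_A\,\langle h_{e,A},\chi_{K^e|A}\rangle,\qquad t_A=\mathbf E_{s,\beta}(-1)^{\beta+\sum_{r\in A}d_r}.$$

The exponent in $t_A$ is a linear form in $s,\beta$ modulo 2. So $t_A=1$ if this form vanishes identically, and $t_A=0$ otherwise. There are $4^R$ sets $A$. Hence for some $A$ with $t_A=1$, the tuple $K^e|A$ is heavy.

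Since the coefficient of $\beta$ vanishes, $|A\cap[R]|$ is odd. Hence for some label $l$ the number of $i\in A\cap[R]$ with $\pi_e(i)=l$ is odd. Since the coefficient of $s_l$ vanishes, $R+l\in A$. Consequently, there is a label $i$ such that both $(u,i)$ and $(v,\pi_e(i))$ are exposed.

*Step 3. Many pairs are exposed.* Suppose that fewer than $gm$ pairs are exposed. Then fewer than $\varepsilon m/2$ vertices have more than $2g/\varepsilon$ exposed labels. These vertices meet fewer than $\varepsilon|E|/2$ edges. Thus at least $\varepsilon|E|/2$ of the edges from Step 2 avoid them.

Give each vertex, independently, a uniformly random exposed label, or any label if it has none. Each of the remaining edges is satisfied with probability at least $(\varepsilon/(2g))^2$. So the value is at least $\varepsilon^3/(8g^2)>\gamma$, a contradiction. This proves Claim 2.

Finally, we count hypotheses. Only their restrictions to words of length at most $n=300m$ matter. A pattern longer than $n$ generates no such word. Any other pattern can be written over $\Sigma$ and $n$ fixed variables. Hence pattern languages have at most

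$$(n+|\Sigma|+1)^n\le m^{600m}$$

different restrictions for large $m$. Boolean combinations of $k$ of them have at most $2^{2^k}m^{600km}$. By Claim 2, the probability that any of these has agreement at least $1/2+\varepsilon$ is at most $2^{2^k}m^{-m}$. For large $m$ this is at most $1/4$. q.e.d.

To apply Theorem 2 to a strategy, we must be able to evaluate its hypotheses. This is the purpose of the bound on the number of letters $b$.

**Lemma C.** *For each fixed $d$, membership $w\in L(q)$ is decidable in polynomial time for arbitrary patterns $q$ and words $w\in\{a,b\}^+$ with at most $d$ letters $b$.*

*Proof.* At most $d$ variables can receive a word containing $b$, and each receives a subword of $w$. Try all of the polynomially many choices of these variables and their values. All other variables must receive words from $a^+$.

After inserting the chosen values, reject the choice unless all constants are $a$ or $b$ and the number of letters $b$ is the same as in $w$. Splitting at these letters leaves at most $d+1$ linear equations for the positive lengths of the remaining variables. Their coefficients and constant terms are non-negative, and their right sides are at most $|w|$. Process the variables one by one, maintaining the set of attainable vectors of partial sums in $\{0,\dots,|w|\}^{d+1}$. This decides solvability in polynomial time. q.e.d.

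*Proof of Theorem 1, Assertion* (3). Let $S$ witness $PAT\in Poly\text{-}CONS_\rho\text{-}INF$. Choose a rational $\varepsilon>0$ with $1/2+\varepsilon\le\rho$. Given $\varphi$, produce $W$ by Theorem 2 with $k=1$. Run $S$ on $W$, rejecting unless it returns a pattern within its time bound. Compute the agreement of this pattern by Lemma C, and accept iff it is at least $1/2+\varepsilon$.

A satisfiable formula is always accepted. An unsatisfiable one is accepted with probability at most $1/4$. Hence $\mathcal{NP}\subseteq co\mathcal{RP}\subseteq co\mathcal{NP}$. It follows that $\mathcal{NP}=co\mathcal{NP}\subseteq\mathcal{RP}$, and so $\mathcal{NP}=\mathcal{RP}\cap co\mathcal{RP}=\mathcal{ZPP}$. q.e.d.

Randomization and more general hypotheses do not help either.

**Corollary 3.** *Let $0<\varepsilon\le1/2$ and $k\ge1$. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial-time algorithm finds, for every realizable sample and with probability at least $3/4$, a Boolean combination of $k$ patterns with agreement at least $1/2+\varepsilon$.*

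*Proof.* The same test puts 3-SAT into $\mathcal{BPP}$, and $\mathcal{NP}\subseteq\mathcal{BPP}$ implies $\mathcal{NP}=\mathcal{RP}$ (Ko, 1982). q.e.d.

Taking the uniform distribution on the sample, we see that under the same assumption $PAT$ is not PAC-learnable by such hypotheses in polynomial time, even with error $1/2-\varepsilon$.

## 4. Partial Consistency in Learning from Text

Wiehagen and Zeugmann (1995) conjectured that their theorem also holds for text. Here a single variable is always consistent, so any difficulty must come from convergence. The relevant condition is the non-uniform fixed-parameter tractability of the clique problem:

**(K)** There is a constant $c$ such that, for every $k$, some algorithm decides in time $O(n^c)$ whether a graph with $n$ vertices has a clique of size $k$.

Both the algorithm and the constant hidden in the $O$ may depend on $k$ in an arbitrary way. For $\rho=1$, the necessity part of the next theorem is due to Stephan, Yoshinaka and Zeugmann (2011). The sufficiency part uses Levin's (1973) universal search to remove the non-uniformity.

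**Theorem 4.** *Let $0<\rho\le1$. Then $PAT\in Poly\text{-}CONS_\rho\text{-}TXT$ iff* (K) *holds.*

*Proof.* Necessity. Let $S$ be a witnessing strategy, and fix $k$. Given a graph $G$ on $[n]$, add a vertex $n+1$ adjacent to all others. The new graph has a $(k+1)$-clique iff $G$ has a $k$-clique. Compute a walk $v_1,\dots,v_h$ that traverses each of its edges once in each direction, and put

$$Y=a\,b\,a^{v_1}b\,a^{v_2}b\cdots a^{v_h}b\,a.$$

For $t\ge1$ consider the system

$$\bar z_iz_i=a^{n+2}\quad(0\le i\le k),\qquad y_{ij}\,b\,z_i\,b\,z_j\,b\,y_{ij}'=Y\quad(0\le i<j\le k),\qquad y=a^t.$$

It says that $|z_0|,\dots,|z_k|$ are pairwise adjacent vertices. Its pattern $p$ depends only on $k$. Its word $w_t$ lies in $L(p)$ iff $G$ has a $k$-clique.

We apply the locking sequence lemma of Blum and Blum (1975). Since $S$ learns $L(p)$ from every text, there is a finite sequence $\tau$ of words of $L(p)$ such that $L(S(\tau))=L(p)$ and $S(\tau\xi)=S(\tau)$ for every finite sequence $\xi$ of words of $L(p)$.

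Let $\tau$ have $\ell$ entries, and fix an integer $N>\ell/\rho$. Run $S$ on $\tau,w_1,\dots,w_N$. This is an initial segment of a text for the pattern language $\Sigma^+$, so the bounds on time and agreement apply.

If $G$ has a $k$-clique, the output is $S(\tau)$. Otherwise $L(p)$ has agreement at most $\ell/N<\rho$, so the output differs from $S(\tau)$. For fixed $k$, the input has length $O(n^3)$. Hence the exponent of the running time does not depend on $k$, and (K) holds.

Sufficiency. Fix a pattern $p$ of length $k$. For a word $w$, form a graph whose vertices are pairs of a position $i\in[k]$ and a non-empty interval of $w$. The interval must start at the beginning of $w$ if $i=1$, and stop at its end if $i=k$. If position $i$ holds a constant, the interval must spell that constant. Join two vertices with distinct positions iff both of the following hold:

- if the positions are consecutive, so are the intervals, in the same order,
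- if the positions hold the same variable, the intervals spell the same word.

The graph has at most $k|w|^2$ vertices, and its $k$-cliques correspond to the substitutions mapping $p$ to $w$. A clique can be found by deleting vertices one at a time as long as a $k$-clique remains. So (K) yields a constant $d$ with the following property: for each $p$, some Turing machine computes such a substitution for all $w\in L(p)$ in time $O(|w|^d)$.

Lange and Wiehagen (1991) gave a polynomial-time strategy that learns $PAT$ from text. Having read $t$ entries of the text, our strategy computes their hypothesis $p$. On every word $w$ seen, it runs each of the first $t$ Turing machines for $t|w|^d$ steps. It checks whether one of them outputs a substitution mapping $p$ to $w$. If this succeeds for all $w$, it outputs $p$. Otherwise it outputs a single variable.

This strategy is consistent and works in polynomial time. Eventually $p$ is a fixed correct pattern, and $t$ exceeds both the index of a suitable machine and the constant in its time bound. From then on the output is $p$. q.e.d.

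## 5. Conclusions

For pattern languages presented by informant, a polynomial-time strategy can guarantee agreement with half of its data and consistency on two examples. Under the stated assumptions, neither number can be raised. The threshold $1/2$ already holds on data for which the agreement of every pattern is computable in polynomial time. Thus it reflects the difficulty of finding a hypothesis, even when checking one is easy.

Two problems remain open.

- For $1/2<\rho\le2/3$ our lower bound assumes $\mathcal{NP}\neq\mathcal{ZPP}$, because the keys are random. We do not know whether $\mathcal P\ne\mathcal{NP}$ suffices.
- We have not proved the conjecture of Wiehagen and Zeugmann for text. By Theorem 4, it is equivalent to the statement that (K) implies $\mathcal P=\mathcal{NP}$.

## 6. References

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. (1992), Simple constructions of almost $k$-wise independent random variables, *Random Structures and Algorithms* **3**, 289–304.

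Angluin, D. (1980), Finding patterns common to a set of strings, *Journal of Computer and System Sciences* **21**, 46–62.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998), Proof verification and the hardness of approximation problems, *Journal of the ACM* **45**, 501–555.

Arora, S., and Safra, S. (1998), Probabilistic checking of proofs: a new characterization of NP, *Journal of the ACM* **45**, 70–122.

Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Information and Control* **28**, 125–155.

Feige, U. (1998), A threshold of $\ln n$ for approximating set cover, *Journal of the ACM* **45**, 634–652.

Fernau, H., Manea, F., Mercaş, R., and Schmid, M.L. (2018), Revisiting Shinohara's algorithm for computing descriptive patterns, *Theoretical Computer Science* **733**, 44–54.

Gold, E.M. (1967), Language identification in the limit, *Information and Control* **10**, 447–474.

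Hirahara, S. (2022), NP-hardness of learning programs and partial MCSP, *in* "Proceedings 63rd IEEE Symposium on Foundations of Computer Science"; full version: ECCC Report TR22-119.

Holyer, I. (1981), The NP-completeness of some edge-partition problems, *SIAM Journal on Computing* **10**, 713–717.

Ko, K.-I (1982), Some observations on the probabilistic algorithms and NP-hard problems, *Information Processing Letters* **14**, 39–43.

Ko, K.-I, Marron, A., and Tzeng, W.-G. (1990), Learning string patterns and tree patterns from examples, *in* "Proceedings 7th Conference on Machine Learning," pp. 384–391, Morgan Kaufmann.

Ko, K.-I, and Tzeng, W.-G. (1991), Three $\Sigma_2^p$-complete problems in computational learning theory, *Computational Complexity* **1**, 269–310.

Lange, S., and Wiehagen, R. (1991), Polynomial-time inference of arbitrary pattern languages, *New Generation Computing* **8**, 361–370.

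Levin, L.A. (1973), Universal sequential search problems, *Problems of Information Transmission* **9**, 265–266.

Miyano, S., Shinohara, A., and Shinohara, T. (2000), Polynomial-time learning of elementary formal systems, *New Generation Computing* **18**, 217–242.

Raz, R. (1998), A parallel repetition theorem, *SIAM Journal on Computing* **27**, 763–803.

Schapire, R.E. (1990), Pattern languages are not learnable, *in* "Proceedings 3rd Annual Workshop on Computational Learning Theory," pp. 122–129, Morgan Kaufmann.

Stephan, F., Yoshinaka, R., and Zeugmann, T. (2011), On the parameterised complexity of learning patterns, *in* "Proceedings 26th International Symposium on Computer and Information Sciences," pp. 277–281, Springer.

Wiehagen, R., and Zeugmann, T. (1995), Learning and consistency, *in* "Algorithmic Learning for Knowledge-Based Systems," Lecture Notes in Artificial Intelligence 961, pp. 1–24, Springer.
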